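# The sharp mixing threshold for componentwise adaptive MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract**

The single component adaptive Metropolis (SCAM) algorithm tunes the proposal for each coordinate by the empirical variance of that coordinate. Haario, Saksman and Tamminen proved its strong law of large numbers for bounded densities with bounded support, assuming that a non-adaptive sampler is uniformly ergodic.

We prove the strong law for the same algorithm on $\mathbb R^d$, from almost every starting point, under two assumptions. One non-adaptive sampler mixes in variance at the rate $n^{-r}$ with $r>2d$, and the target has a finite moment of an explicit order depending on $r$ and $d$. No boundedness, smoothness or drift condition is needed. For $d\ge2$ the exponent $2d$ cannot be lowered. For every $r<2d$ we construct a bounded density, with unbounded support and tails lighter than Gaussian, which has the rate $n^{-r}$ and on which the strong law for SCAM fails with positive probability.

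Keywords: adaptive Markov chain Monte Carlo, Metropolis-within-Gibbs, law of large numbers, weak Poincaré inequality.
Mathematics Subject Classification: 65C05, 65C40, 60J22

## 1 Introduction

An adaptive Markov chain Monte Carlo (MCMC) method chooses its proposal from its own history. Each kernel that it uses preserves the target, but the feedback may still spoil the ergodic averages. It is natural to ask how well the underlying non-adaptive sampler must mix for the feedback to be harmless. We answer this, on the scale of polynomial rates and for targets with enough moments, for the SCAM algorithm of Haario, Saksman and Tamminen [11] in dimensions $d\ge2$.

### 1.1 Convergence of adaptive algorithms

The adaptive Metropolis algorithm was first analysed on bounded domains [10]. General theories followed, based on martingales [2] and on coupling [15]; see [12] for a recent account. Saksman and Vihola [17] treated the adaptive Metropolis algorithm without an upper bound on the covariance, for super-exponential tails with regular contours.

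Atchadé and Fort [3] allow polynomial mixing, but need a drift function and a minorization common to all values of the parameter. Chotard [7] obtains convergence in distribution under continuity conditions, assuming that the states and parameters are bounded in probability.

### 1.2 Single component algorithms

Theorem 1 of [11] gives the strong law for SCAM and bounded functions. It assumes that the density and its support are bounded, and that

$(*)$ the single component sampler with proposals uniform on $[x^i-a,x^i+a]$, where $a$ is the diameter of the support, is uniformly ergodic.

The closest later work is by Łatuszyński, Roberts and Rosenthal [13]. They prove convergence in distribution for adaptive random scan samplers, under uniform ergodicity or under tail and regularity conditions. They also give a transient adaptive Gibbs sampler on a staircase, driven by a specially designed rule for the selection probabilities.

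The general results above admit other adaptation rules, so ours do not contain them. We use the particular form of the SCAM rule.

### 1.3 Aim of the paper

We replace the assumptions of [11] by a moment condition and a polynomial rate for one fixed kernel, and we find the critical rate. The results are stated in Sec. 2. In Sec. 3 we show that they contain the theorem of [11]. They also cover the Gaussian and twisted Gaussian test targets of that paper, which its theorem excludes. Convergence is proved in Appendix A and sharpness in Appendix B.

## 2 The algorithm and its convergence

### 2.1 The SCAM algorithm

Let $\pi$ denote a probability density on $\mathbb R^d$ and also its measure. Starting points always satisfy $\pi(X_0)>0$. Let $\varphi_v$ be the $N(0,v)$ density. The Metropolis kernel $M_{i,v}$ proposes $x'=x+ze_i$ with $z\sim\varphi_v$, and accepts with probability $\min(1,\pi(x')/\pi(x))$.

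Fix $s,\varepsilon>0$, $t_0\ge1$ and $C_0^i>0$. SCAM obtains $X_t$ from $X_{t-1}$ by one *sweep*, which applies $M_{i,C_t^i}$ for $i=1,\dots,d$ in turn. Here $C^i_t=C_0^i$ for $t\le t_0$, and otherwise
$$C_t^i=\frac{s}{t-1}\sum_{k<t}(X_k^i-m_t^i)^2+s\varepsilon,\qquad m_t^i=\frac1t\sum_{k<t}X^i_k .$$

### 2.2 The threshold

Put $M_i=M_{i,s\varepsilon}$, and let $M=M_1\cdots M_d$ be the non-adaptive sweep. For $r>0$ we replace $(*)$ by
$$\sup_{|f|\le1}\operatorname{Var}_\pi(M^nf)=O(n^{-r}).\tag{$*_r$}$$
This holds, for example, if $\int\|M^n(x,\cdot)-\pi\|_{TV}\,\pi(dx)=O(n^{-r})$.

Let $\Gamma$ be the event that every coordinate changes at least once. Outside $\Gamma$ the chain stays in a hyperplane, so the strong law cannot hold. The role of this event for non-adaptive samplers was studied in [14].

**Theorem 1.** *Assume $(*_r)$ with $r>2d$, and $\int|x|^p\pi(dx)<\infty$ for some*
$$p>3d+\frac{(2d+1)(r+3d)}{r-2d}.$$
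*Then $P(\Gamma)=1$ for $\pi$-almost every starting point. For every starting point and every bounded measurable $f$,*
$$\frac1n\sum_{t<n}f(X_t)\longrightarrow\pi(f)\quad\text{almost surely on }\Gamma.\tag{1}$$
*If all moments of $\pi$ are finite, the error in (1) is $O(n^{-\gamma})$ for every $\gamma<(r-2d)/(2r+3)$. In that case (1) also holds for $f\in\bigcap_{q<\infty}L^q(\pi)$.*

**Theorem 2.** *Let $d\ge2$, $0<r<2d$ and $s,\varepsilon>0$. There are a bounded density $\pi$ and a set $B$ with $\pi(B)>0$ such that:*

1. *$(*_r)$ holds, and $\int e^{c|x|^4}\pi(dx)<\infty$ for some $c>0$;*
2. *for every starting point and all $t_0,C_0^i$, with positive probability $\Gamma$ occurs and SCAM visits $B$ only finitely often.*

The number $2d$ counts the running sums $\sum X_k^i$ and $\sum(X_k^i)^2$ that the algorithm stores. The product of $\pi$ and Lebesgue measure on these sums is invariant, and at time $n$ the sums range over a volume of about $n^{2d}$. Adaptation can therefore inflate probabilities by about this factor at most. The construction for Theorem 2 realizes nearly the whole factor.

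## 3 Targets satisfying the mixing condition

### 3.1 A functional inequality

In $L^2(\pi)$ we have
$$\langle u,(I-M_{i,v})u\rangle=\frac12\iint\big(u(x+ze_i)-u(x)\big)^2\min\big(\pi(x),\pi(x+ze_i)\big)\varphi_v(z)\,dz\,dx.\tag{2}$$
Put $\mathcal E(u)=\sum_i\langle u,(I-M_i)u\rangle$. The operators $M_{i,v}$ are self-adjoint, and $0\le M_{i,v}\le I$. As in [4], positivity follows by writing $\min(a,a')=\int_0^\infty1_{a>\lambda}1_{a'>\lambda}\,d\lambda$ and using that $\varphi_v$ is positive definite.

**Lemma 1.** *Let $0\le K_i\le I$ be self-adjoint operators on a real Hilbert space. For vectors $u_0,\dots,u_d$ put $D_i=\|u_{i-1}\|^2+\|u_i\|^2-2\langle u_{i-1},K_iu_i\rangle$. Then for each $j$*
$$\sum_{i=1}^d\langle u_j,(I-K_i)u_j\rangle\le C_d\sum_{i=1}^dD_i.$$

*Proof.* We have $D_i=\|u_{i-1}-K_iu_i\|^2+\langle u_i,(I-K_i^2)u_i\rangle$ and $(I-K_i)^2\le I-K_i\le I-K_i^2$. Hence $\langle u_i,(I-K_i)u_i\rangle\le D_i$ and $\|u_i-u_{i-1}\|^2\le2D_i$. Now use $\langle u_j,(I-K_i)u_j\rangle\le2D_i+2\|u_j-u_i\|^2$. □

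The next lemma is the version for sweeps of the known correspondence between mixing rates and weak Poincaré inequalities [1, 16].

**Lemma 2.** *Condition $(*_r)$ holds if and only if there is $C$ such that, for all $K\ge1$ and all bounded $u$,*
$$\operatorname{Var}_\pi(u)\le K\mathcal E(u)+CK^{-r}\|u\|_\infty^2.\tag{3}$$

*Proof.* Assume $(*_r)$, and let $u$ be centred. Put $u_0=u$ and $u_k=K_ku_{k-1}$, where $K_k$ runs $n$ times through $M_d,\dots,M_1$. Since $\langle u_{k-1},(I-K_k)u_{k-1}\rangle\le\|u_{k-1}\|^2-\|u_k\|^2$, the Cauchy–Schwarz inequality gives
$$\|u\|^2-\langle u,M^nu\rangle=\sum_k\langle u,(I-K_k)u_{k-1}\rangle\le(n\mathcal E(u))^{1/2}\|u\|.$$
Thus $\|u\|^2\le2n\mathcal E(u)+2\|M^nu\|^2$. Take $n=\lfloor K/2\rfloor$.

Conversely, assume (3) with $C\ge1$. Let $|f|\le1$ and $V_n=\operatorname{Var}_\pi(M^nf)$. Lemma 1 with $u_d=M^nf$ and $u_{i-1}=M_iu_i$ gives $V_n-V_{n+1}\ge c\,\mathcal E(M^nf)$. By (3) with $K=(2C/V_n)^{1/r}$, this is at least $c'V_n^{1+1/r}$. Hence $V_n=O(n^{-r})$ uniformly in $f$. □

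We check (3) by chaining product sets. Let $\bar u_J$ and $\sigma_J^2$ be the mean and variance of $u$ under the uniform law on $J$.

**Lemma 3.** *Let $J=\prod_iJ^i$, where each $J^i$ has measure at least $\lambda$ and diameter at most $D$. If $\pi\ge g$ on $J$, then*
$$\sigma_J^2\le\frac{\mathcal E(u)}{g\lambda^{d+1}\varphi_{s\varepsilon}(D)}.$$
*If $J\cap J'$ fills a proportion at least $c$ of both sets, then $|\bar u_J-\bar u_{J'}|\le c^{-1/2}(\sigma_J+\sigma_{J'})$.*

*Proof.* The first claim follows from the Efron–Stein inequality and (2). For the second, compare both means with $\bar u_{J\cap J'}$. □

### 3.2 Two classes of targets

**Proposition 1.** *If $\pi$ has bounded support and satisfies $(*)$, then $(*_r)$ holds for all $r$, and $P(\Gamma)=1$ for every starting point.*

*Proof.* Let $\widehat M=\widehat M_1\cdots\widehat M_d$ be the kernel in $(*)$. Its proposal density is at most $C\varphi_{s\varepsilon}$, so
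$$\|u-\widehat Mu\|\le\sum_i\|u-\widehat M_iu\|\le\sum_i\big(2\langle u,(I-\widehat M_i)u\rangle\big)^{1/2}\le C\mathcal E(u)^{1/2}.$$
Uniform ergodicity now gives $\|u-\pi(u)\|\le Cn\,\mathcal E(u)^{1/2}+C\rho^n\|u\|_\infty$ with $\rho<1$. This implies (3) for every $r$.

For some fixed $n$, the $\widehat M$-chain changes all coordinates within $n$ sweeps with probability at least $1/2$, from any point. The support is bounded, so the SCAM variances lie in a compact subset of $(0,\infty)$ and its rejection probabilities are bounded below. Hence $M_{i,C_t^i}\ge c\widehat M_i$. In any $n$ consecutive sweeps SCAM therefore changes all coordinates with conditional probability bounded below. □

Thus Theorem 1 contains the theorem of [11], without its bound on the density.

**Proposition 2.** *Let $\pi$ be positive and $C^1$, with all moments finite. Suppose there are $x_*$ and $\Pi(x)=C(1+|x|)^k$ such that $|\nabla\log\pi|\le\Pi$. Suppose also that each $x$ is joined to $x_*$ by a curve of length at most $\Pi(x)$ on which $\pi\ge\pi(x)/\Pi(x)$. Then $(*_r)$ holds for all $r$.*

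*Proof.* Let $R\ge2$, and write "poly" for a fixed power of $R$. The curves from $\{|x|\le R\}$ stay in a ball of radius poly. Choose $\lambda=1/\mathrm{poly}$ so that $\pi$ varies by at most a factor 2 on each cube of side $\lambda$ centred in that ball.

Cover $\{|x|\le R\}$ by poly many such cubes $Q$ with centres in it. Following the curve in steps of length $\lambda/(2d)$ links $Q$ to the cube $Q_*$ centred at $x_*$. This uses poly many cubes, consecutive ones overlap in at least half their volume, and $\pi\ge\sup_Q\pi/\mathrm{poly}$ on all of them. Lemma 3 gives $\int_Q(u-\bar u_{Q_*})^2d\pi\le\mathrm{poly}\cdot\mathcal E(u)$. Therefore
$$\operatorname{Var}_\pi(u)\le\mathrm{poly}\cdot\mathcal E(u)+4\pi(|x|>R)\|u\|_\infty^2,$$
which gives (3) for all $r$. □

For a Gaussian target, use the segment to the mean. For the twisted Gaussian target of [11], use the image of that segment under the twisting map.

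## 4 Discussion

For $d\ge2$ and targets with all moments finite, every mixing exponent above $2d$ guarantees the strong law for SCAM from almost every starting point. No exponent below $2d$ does. In the counterexample the standard empirical variance rule itself causes the failure, and the adapted variances stay bounded along the failing paths.

We do not decide the case $r=2d$, nor whether $2d$ is optimal for $d=1$ or within the class of bounded supports. The moment order in Theorem 1 has not been optimized. As in [11], we require $\varepsilon>0$.

## 5 Appendix A: Proof of Theorem 1

Two ideas are borrowed from other settings. Product invariant measures for a process together with its running integrals appear in [5, 6]. Bounding Dirichlet forms by entropy goes back to [8, 9].

### 5.1 Reduction to a bounded initial density

Fix $T\ge t_0$ and $N\ge1$. Let $H$ be an event of positive probability, determined by $X_0,\dots,X_T$, such that
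$$\max_{k\le T}|X_k|\le N\ \text{ on }H,\qquad P(H,\,X_T\in\cdot)\le N\pi.$$
It suffices to prove the convergence statements on every such $H$, for the following reasons.

The successive proposed values have a joint Lebesgue density. Once all coordinates have changed, $X_T$ consists of $d$ of these values, and $\pi(X_T)>0$. Its law on that event therefore has a density with respect to $\pi$. Truncating this density and $\max_{k\le T}|X_k|$ shows that countably many events $H$ cover $\Gamma$ up to a null set.

If $X_0\sim\pi$, the same argument covers the whole probability space. Then (1), applied to indicators of coordinate half-spaces, forces $\Gamma$. This gives $P(\Gamma)=1$ for almost every starting point.

Let $q(x)=(x^i,(x^i)^2)_{i\le d}\in\mathbb R^{2d}$ and $Y_t=\sum_{k\le t}q(X_k)$. For $t>t_0$ we have $C_t^i=v_t^i(Y_{t-1})$, where
$$v_t^i(y)=\frac s{t-1}\Big(y^i_2-\frac{(y_1^i)^2}t\Big)^++s\varepsilon.$$
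Define a law $\widetilde P$ as follows. Condition on $H$, add to $Y_T$ an independent vector uniform on $[0,\eta]^{2d}$, and continue with $Y_t=Y_{t-1}+q(X_t)$ and variances $v^i_t(Y_{t-1})$.

**Lemma 4.** *For small $\eta\in(0,1]$, the law of $(X_t)$ under $P(\cdot\mid H)$ is absolutely continuous with respect to its law under $\widetilde P$.*

*Proof.* Fix a path and a coordinate. Let $m_t$ be the mean of its first $t$ values and $W_t$ their sum of squared deviations. The sequence $W_t$ is nondecreasing. The ratio of the perturbed variance to the original one differs from 1 by at most $\eta\delta_t$, where
$$\delta_t=\frac{2+2|m_t|}{W_t+\varepsilon(t-1)}.$$
Since $k(m_k-m_t)^2\le W_t$ for $k\le t$,
$$|m_t-m_1|\le\sum_{j\ge0:\,2^j<t}2^{-j/2}\,W_{\min(t,2^{j+1})}^{1/2}.$$
For each $j$, splitting the sum at $2^{j+1}$ gives
$$\sum_{t>2^j}\frac{W_{\min(t,2^{j+1})}}{(W_t+\varepsilon(t-1))^2}\le\frac1{4\varepsilon}+\frac1\varepsilon .$$
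By Minkowski's inequality, $\sum_{t\ge2}\delta_t^2\le C(N,\varepsilon)$ for every path.

Choose $\eta$ so that $\eta\delta_t\le1/2$ always. The relative entropy of each original proposal with respect to the perturbed one is then at most $\eta^2\delta_t^2$. By the chain rule the path laws have finite relative entropy, which proves the claim. □

From now on we work under $\widetilde P$.

### 5.2 The invariant measure

Let $\nu=\pi\otimes\mathrm{Leb}$ on $\mathbb R^d\times\mathbb R^{2d}$. A sweep acts on $(X,Y)$ by $d$ Metropolis steps at fixed $y$, followed by the shear $(x,y)\mapsto(x,y+q(x))$. Each Metropolis step is a self-adjoint operator on $L^2(\nu)$ between $0$ and $I$, and all the steps preserve $\nu$.

The law of $(X_T,Y_T)$ is at most $\Lambda\nu$ for some constant $\Lambda$. Hence so is the law of every later state, including the states within a sweep.

The assumptions allow us to choose $b>0$ and $\kappa>\gamma>0$ with
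$$b(p-3d)>2d+1,\qquad \kappa+2\gamma+2d+3db<r(1-b-2\gamma).\tag{4}$$
If all moments are finite, $b$ may be arbitrarily small, and any $\gamma<(r-2d)/(2r+3)$ is possible.

For $R\ge N$ let $\tau$ be the first $t>T$ with $|X_t|>Rt^b$. Put
$$Q_t=\{y:\ |y_1^i|\le3Rt^{1+b},\ |y_2^i|\le3R^2t^{1+2b}\text{ for all }i\},\qquad|Q_t|=CR^{3d}t^{2d+3db}.$$
Then $Y_{t-1}\in Q_t$ on $\{\tau\ge t\}$, and $Y_t\in Q_t$ on $\{\tau>t\}$. The bound on the law of $(X_t,Y_{t-1})$ gives
$$\widetilde P(\tau<\infty)\le\Lambda\sum_t|Q_t|\,\pi(|x|>Rt^b)\le CR^{3d-p}\sum_tt^{2d+3db-pb}.$$
By (4) this tends to zero as $R\to\infty$. We may therefore fix $R$ and argue on $\{\tau=\infty\}$. Constants may now depend on $R$ and $\Lambda$.

### 5.3 The entropy estimate

Let $|f|\le1$ and $\pi(f)=0$. We claim that for large $n$, uniformly in $f$,
$$\widetilde P(E_n)<n^{-\kappa},\qquad E_n=\Big\{\tau>n,\ \sum_{t=T}^{n-1}f(X_t)>n^{1-\gamma}\Big\}.\tag{5}$$

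Suppose not. Put $P'=\widetilde P(\cdot\mid E_n)$, with expectation $E'$, so that $P'\le n^\kappa\widetilde P$. List the successive states from $(X_T,Y_T)$ to $(X_n,Y_n)$ as $S_0,S_1,\dots$, counting every Metropolis step and every shear. Let $K_k$ be the kernel from $S_{k-1}$ to $S_k$.

Let $u_k^2$, with $u_k\ge0$, be the $\nu$-density of $S_k$ under $P'$. It is at most $\Lambda n^\kappa$ and vanishes for $y\notin Q_n$. So the entropies $h_k=\int u_k^2\log u_k^2\,d\nu$ satisfy
$$-\log|Q_n|\le h_k\le\log(\Lambda n^\kappa).$$
A shear leaves the entropy unchanged.

Consider the product over the Metropolis steps
$$\mathcal L=\prod_k\frac{u_k(S_k)}{(K_ku_k)(S_{k-1})},$$
with $0/0=0$. It is positive $P'$-almost surely and has $\widetilde P$-expectation at most 1. By Jensen's inequality $E'\log\mathcal L\le\kappa\log n$. On the other hand, $-\log x\ge1-x$ gives
$$E'\log\frac{u_k(S_k)}{(K_ku_k)(S_{k-1})}\ge\frac{h_k-h_{k-1}}2+1-\langle u_{k-1},K_ku_k\rangle_\nu .$$
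Put $D_k=2-2\langle u_{k-1},K_ku_k\rangle_\nu$. Summing over the Metropolis steps yields
$$\sum_kD_k\le2\kappa\log n+\log(\Lambda n^\kappa|Q_n|)\le C\log n.\tag{6}$$

Write $g_t$ for the function $u_k$ that belongs to $(X_t,Y_t)$. It is supported on $y\in Q_t$, where $s\varepsilon\le v^i_{t+1}(y)\le Cn^{2b}$. For such variances $\varphi_v\ge cn^{-b}\varphi_{s\varepsilon}$. Lemma 1 applied to each sweep, together with (2) and (6), gives
$$\sum_{t=T}^{n-1}\int\mathcal E(g_t(\cdot,y))\,dy\le Cn^b\log n.$$

Let $\bar g_t(y)=\int g_t(x,y)\pi(dx)$. Since $\pi(f)=0$,
$$|E'f(X_t)|^2=\Big|\int f\,(g_t^2-\bar g_t^2)\,d\nu\Big|^2\le4\int\operatorname{Var}_\pi(g_t(\cdot,y))\,dy.$$
Apply (3) for each $y\in Q_n$ and average over $t$. By the definition of $E_n$,
$$n^{-2\gamma}\le\frac1n\sum_{t=T}^{n-1}|E'f(X_t)|^2\le CKn^{b-1}\log n+CK^{-r}n^{\kappa+2d+3db}.$$
For $K=n^{1-b-2\gamma}/\log^2n$, the right side is $o(n^{-2\gamma})$ by (4). This contradiction proves (5).

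### 5.4 Conclusion

Take $n_j=\lceil j^{1/\gamma}\rceil$. Then $\sum_jn_j^{-\kappa}<\infty$ and $n_{j+1}-n_j=O(n_j^{1-\gamma})$. Apply (5) to $f$ and $-f$. The Borel–Cantelli lemma gives $\sum_{t<n}f(X_t)=O(n^{1-\gamma})$ almost surely on $\{\tau=\infty\}$. This proves (1) and the rate.

Finally let $f$ lie in every $L^q(\pi)$, $q<\infty$. Then
$$\sum_{t>T}\widetilde P\big(\tau>t,\ |f(X_t)|>t^{\gamma/2}\big)\le\Lambda\sum_t|Q_t|\,\pi(|f|>t^{\gamma/2})<\infty.$$
So, almost surely on $\{\tau=\infty\}$ and for large $n$, the function $f$ agrees with $f_n=f1_{\{|f|\le n^{\gamma/2}\}}$ at $X_0,\dots,X_n$. Since (5) is uniform, it applies to $\pm(f_n-\pi(f_n))/(2n^{\gamma/2})$. This gives (1) along $n_j$. The terms between $n_j$ and $n_{j+1}$ contribute $O(n_j^{1-\gamma/2})$, which completes the proof. □

## 6 Appendix B: Proof of Theorem 2

The target is a sequence of cells joined by corridors. A corridor can be entered only by a long Gaussian jump, so in effect it is open only when one empirical variance exceeds a threshold. While the chain stays in a cell, the adaptation closes the corridor behind it and opens the one ahead. If the opening is slow, the next cell may be much lighter. We arrange $2d$ very slow openings in each period of a stable cycle.

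Throughout, $c$, $C$, $O(\cdot)$ and $\asymp$ involve only $d,s,\varepsilon$. We choose a large $A$, then a large $L$, then a small $\delta$. A subscript $L$ allows dependence on these choices. The notation $o(1)$ refers to the cell index $\ell\to\infty$.

### 6.1 A deterministic cycle

Describe coordinate $i$ by $z^i=(m,y)$, where $m$ is its mean and $y+20$ its second moment. Its variance is $20+w(z^i)$, with $w(m,y)=y-m^2$. In logarithmic time, a running average of data with mean $\zeta$ follows $\dot z=\zeta-z$.

Put $a=Ae^{-L}$. The cycle has phases $j=1,\dots,3d$, of durations $T_1=L$ and $T_j=1$ for $j\ge2$. The *active* coordinate of phase $j$ is $i(j)\equiv j\pmod d$. In phase $j$ let $\dot z^i=\zeta_j^i-z^i$, where $\zeta_j^i$ is given by the table.

| $k=j-i$ | $k<0$ | $k=0$ | $0<k<d$ | $k=d$ | $d<k<2d$ | $k=2d$ | $k>2d$ |
|---|---|---|---|---|---|---|---|
| $\zeta_j^i$ | $(0,0)$ | $(0,a)$ | $(-1,-2)$ | $(\mu_i,2\mu_i)$ | $(0,-1)$ | $(0,10)$ | $(0,-10)$ |

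The one exception is $\zeta_1^1=(0,0)$, so that $\zeta_1=0$.

The flow is a contraction and has a unique periodic orbit. Let $z_j$ be its value at the end of phase $j$, with $z_0=z_{3d}$. Choose $\mu_i$ so that $z^i_{i+d}$ has $m=1-4a$. This is an affine equation, with solution
$$\mu_i=\frac{1+e^{-1}-e^{-d}}{1-e^{-1}}+O(a)\in[3/2,3].$$
Put $w_j=w(z_j^{i(j)})$. Put $\alpha_j=a$ for $j\le2d$, and $\alpha_j=1$ otherwise.

We also need *perturbed cycles*. Start at $z_0+\xi$, and end phase $j$ when $w(z^{i(j)})$ reaches $w_j+\theta_j$. Let $z_0+\xi'$ be the final point and $\sum_jT_j+\Delta$ the total duration.

**Lemma 5.** *Let $A$ be large and $L$ large depending on $A$. For each $j$, with $i=i(j)$, the following hold.*

*(a) $\frac{d}{dt}w(z^i)>0$ throughout phase $j$. Its final value $\omega_j$ satisfies $\omega_1\asymp e^{-L}$, and $\omega_j\asymp\alpha_j$ for $j\ge2$.*

*(b) $\frac d{dt}w(z^i)<0$ throughout the next phase, with initial value at most $-1/2$.*

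*(c) If $\rho=|\xi|+e^L|\theta|$ is small enough, depending on $A$ and $L$, then*
$$|\xi'|\le C\rho/A,\qquad|\Delta-\theta_1/\omega_1|\le C|\xi|+C\rho/A.$$

*Proof.* In each phase $z^i$ moves along a segment, and $w$ is concave. It therefore suffices to check the sign at the end of the phase in (a), and at the start in (b).

Let $\psi(m,y)=y-2m$. We have $z_1=O(e^{-L})$. By the table, $z_i^i=O(a)$, and $|\psi(z^i)|\le2a$ from the end of phase 1 to the end of phase $i+d$. Thus $z^i_{i+d}=(1,2)+O(a)$. It follows that $z^i_{i+2d}\in[0,1]\times[5,7]$ and $z_0^1\in[0,1]\times[-10,-3]$. The final derivatives are
$$\begin{aligned}\omega_1&=-y+2m^2\in[3e^{-L},11e^{-L}],\\ \omega_i&=a/e+O(e^{-L})\quad(2\le i\le d),\\ \omega_{i+d}&=-\psi+8a(\mu_i-1+4a)\in[2a,19a],\\ \omega_{i+2d}&=10-y+2m^2\in[3,7].\end{aligned}$$
This proves (a). Just after phases $i$, $i+d$ and $i+2d$, the derivative is respectively $-2+O(a)$, $-1+O(a)$ and at most $-3$. This proves (b).

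By (a), $(\xi',\Delta)$ is a smooth function of $(\xi,\theta)$ near zero. So it suffices to prove (c) to first order. Let $\xi_j$ and $\Delta_j$ be the first-order changes in the endpoint and duration of phase $j$, with $\xi_0=\xi$. Then
$$\xi_j=e^{-T_j}\xi_{j-1}+(\zeta_j-z_j)\Delta_j,\qquad\omega_j\Delta_j=\theta_j-e^{-T_j}\nabla w(z_j^i)\cdot\xi^i_{j-1}.$$
Put $\sigma=\rho/A$, so that $\theta=O(a\sigma)$. The first phase gives $\Delta_1=\theta_1/\omega_1+O(|\xi|)$ and $\xi_1=O(e^{-L}\rho)=O(a\sigma)$. We show by induction that $\Delta_j=O(\sigma)$, and hence $\xi_j=O(\sigma)$, for $j\ge2$.

- Let $j=i\le d$. Since $\zeta_k^i-z_k^i=O(a)$ for $k\le i$, we have $\xi^i_{j-1}=O(a\sigma)$. Divide by $\omega_j\asymp a$.
- Let $j=i+d$. Since $\psi(\zeta^i_k-z^i_k)=O(a)$ for $k\le j$, we have $\psi(\xi^i_{j-1})=O(a\sigma)$. Also $\nabla w(z_j^i)=\nabla\psi+(8a,0)$. So again $\omega_j\Delta_j=O(a\sigma)$.
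- Let $j>2d$. Then $\omega_j\ge3$, and $\xi_{j-1}=O(\sigma)$ suffices. □

### 6.2 The target

Extend the phase data periodically to all $\ell\ge1$, and put $n_\ell=\exp(T_1+\dots+T_\ell)$.

For $\zeta_\ell^i=(m,y)$ let $v=20+y-m^2\in[10,30]$. The two-point law with mass $v/(v+(5-m)^2)$ at $5$, and the remaining mass at $m-v/(5-m)$, has mean $m$ and variance $v$. Both masses are at least $c$, and both atoms lie in $[-16,5]$. Replace an atom at $x$ of mass $\lambda$ by the interval $(x+\ell^{-2},\,x+\ell^{-2}+\lambda\ell^{-4})$. Let $J_\ell^i$ be the union of the two intervals.

Put $F_\ell=(5+\ell^{1/4},\,5+\ell^{1/4}+\ell^{-4})$. For $\ell\ge\ell_0$ define the cells and corridors
$$B_\ell=\prod_iJ^i_\ell,\qquad G_\ell=\big\{x:\ x^{i(\ell)}\in F_\ell,\ \ x^k\in J_\ell^k\cup J^k_{\ell+1}\text{ for }k\ne i(\ell)\big\}.$$
For large $\ell_0$ and each $i$, the sets $J_\ell^i$ and $F_\ell$ are pairwise disjoint. Since $d\ge2$, a single coordinate move between different sets can only join $G_\ell$ to $B_\ell$ or to $B_{\ell+1}$. Such a move changes coordinate $i(\ell)$.

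Put $\kappa(w)=1/(2s(20+w+\varepsilon))$. Let $\pi$ equal $\beta_\ell$ on $B_\ell$, $\gamma_\ell$ on $G_\ell$, and zero elsewhere, where
$$\frac{\beta_\ell}{\beta_{\ell+1}}=\frac{c_*}{\alpha_\ell},\qquad\gamma_\ell=\beta_\ell\,\ell^4\,n_\ell^{-1}e^{\sqrt\ell\,\kappa(w_\ell)}.$$
The constant $c_*=c_*(d,s,\varepsilon)$ is fixed in Sec. 6.4. We have $\beta_\ell\asymp_Ln_\ell^{-r_L}$, where
$$r_L=\frac{2d(L-\log A)+3d\log c_*}{L+3d-1}\longrightarrow2d\qquad(L\to\infty).$$
Choose $L$ so that $r_L>r$. Choose $\ell_0$ so that $\gamma_\ell\le\min(\beta_\ell,\beta_{\ell+1})$, and normalize $\pi$. The density is bounded. The tail bound of Theorem 2 holds because $\pi(G_\ell)$ decays exponentially in $\ell$, while $|x|\le C\ell^{1/4}$ on $G_\ell$.

To check $(*_r)$, link $B_\ell$ and $B_{\ell+1}$ to $G_\ell$ by the product sets obtained by adding $F_\ell$ to their $i(\ell)$-th factors. Consecutive sets overlap in a fixed proportion, and $\pi\ge\gamma_\ell$ on each of them. By Lemma 3, each has
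$$\sigma_J^2\le e^{O(\sqrt\ell)}\mathcal E(u)/\gamma_\ell=n_\ell^{1+r_L+o(1)}\mathcal E(u).$$
Chaining back to $B_{\ell_0}$ gives $\int_{B_\ell\cup G_\ell}(u-\bar u_{B_{\ell_0}})^2d\pi\le n_\ell^{1+o(1)}\mathcal E(u)$. Sum up to the index $\ell$ and bound the rest by its mass:
$$\operatorname{Var}_\pi(u)\le n_\ell^{1+o(1)}\mathcal E(u)+C_Ln_\ell^{-r_L}\|u\|_\infty^2.$$
Since $r<r_L$, this implies (3).

### 6.3 Short blocks of sweeps

Let $Z_t$ be the average of $(x^i,(x^i)^2-20)_{i\le d}$ over $X_0,\dots,X_{t-1}$. Define
$$U_\ell=\frac t{n_\ell}\exp\Big(\sqrt\ell\,\big[\kappa(w_\ell)-\kappa(w(Z_t^{i(\ell)}))\big]\Big).\tag{7}$$
In this subsection $Z_t$ is within $1/10$ of the periodic orbit and $|\log(t/n_\ell)|\le\sqrt\ell$. In particular $t\ge e^{\ell/2}$.

Suppose coordinate $i(\ell)$ is updated in $B_\ell$. If it lies in the interval near 5, its distance to $F_\ell$ is $\ell^{1/4}+O(\ell^{-2})$. The probability of entering $G_\ell$ is then $\asymp U_\ell/t$. From the other interval it is smaller. From $B_{\ell+1}$ the same bounds hold with the extra factor $c_*/\alpha_\ell$.

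Put $h=\ell^{-8}$. A *block* starting at time $t$ consists of $\lceil ht\rceil$ sweeps. We distinguish two kinds.

- A block is *quiet* if the chain stays in one cell $B_k$ and the block average of $(x^i,(x^i)^2-20)_i$ is within $1/\ell$ of $\zeta_k$. Then $Z$ changes by $h(\zeta_k-Z+o(1))$.
- A block is *busy* if it contains exactly one corridor visit, which is to $G_\ell$, lasts at most $t^{1/4}$ sweeps and ends within the block. Then $Z$ changes by $O(h)$.

**Lemma 6.** *For large $\ell$ the following hold, conditionally on the past at the start of a block.*

*(a) If the chain is in $B_\ell$ and $U_{\ell-1},U_\ell\le2\ell^{-3}$, the block is quiet except with probability $O_L(h\ell^{-3})$.*

*(b) Let the chain be in $B_\ell\cup B_{\ell+1}$, with $U_{\ell\pm1}\le\ell^{-3}$ and $\ell^{-4}\le U_\ell\le\ell^3$. Then the block is quiet or busy except with probability $O_L(h\ell^{-2})$. It is busy with probability at most $C_1hU_\ell$ from $B_\ell$, and at most $C_1c_*hU_\ell/\alpha_\ell$ from $B_{\ell+1}$. From $B_\ell$, it is busy and ends in $B_{\ell+1}$ with probability at least $c_1hU_\ell$.*

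*The constants $c_1\le C_1$ do not depend on $c_*$, $A$ or $L$.*

*Proof.* Consider the confined process that rejects all proposals outside the current cell. Its proposals change by $O(1/t)$ in total variation per sweep. The relevant $U_k$ change by factors $1+o(1)$ during the block.

With frozen variances, a confined sweep is a product of one-dimensional kernels. Each dominates $c\ell^{-4}$ times its invariant uniform law. Freezing the variances for $\lceil t^{1/4}\rceil$ sweeps costs $O(t^{-1/2})$ in total variation. Over such a piece, the time average of a function bounded by $C$ therefore has conditional expectation within $O(\ell^4t^{-1/4})$ of its uniform average.

Apply Azuma's inequality to the pieces. Except with probability $O(1/t)$, the confined block is quiet and each coordinate spends a fraction at least $c$ of it near 5.

The true process agrees with the confined one until it enters a corridor. Summing the entrance probabilities proves (a) and the upper bounds for busy blocks. In case (b) the chance of leaving the cell is $O_L(h\ell^3)=o(1)$. So the same sum shows that, from $B_\ell$, the chain enters $G_\ell$ with probability at least $chU_\ell$.

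Now confine the process to $G_\ell$ in the same way. It is within $o(1)$ of the uniform law after $\ell^5$ sweeps. Put $\chi=\ell^{-4}\exp(-\sqrt\ell\,\kappa(w(Z_t^{i(\ell)})))$. This changes by a factor $1+o(1)$ in $t^{1/4}$ sweeps. The true process exits with probability at most $C\chi$ per sweep. When the other coordinates lie in the sets $J_{\ell+1}^k$, it exits into $B_{\ell+1}$ with probability at least $c\chi$.

Since $\ell^5\chi\to0$, each run of $2\ell^5$ sweeps begun in $G_\ell$ ends the visit with probability at most $C\ell^5\chi$. It ends the visit in $B_{\ell+1}$ with probability at least $c\ell^5\chi$. As $\chi=t^{-o(1)}$, the visit lasts at most $t^{1/4}$ sweeps except with probability $O(1/t)$, and it ends in $B_{\ell+1}$ with probability at least $c$.

After one visit, a second entrance in the block has conditional probability $O_L(h\ell^3)=o(1)$. Two entrances thus have probability $O_L(h^2\ell^6)=O_L(h\ell^{-2})$. A first entrance into $G_{\ell\pm1}$ has probability $O_L(h\ell^{-3})$. An entrance in the last $t^{1/4}$ sweeps has exponentially small probability in $\ell$. This proves (b). □

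### 6.4 The chain follows the cycle

Let $\ell\equiv1\pmod{3d}$, and put
$$\xi=Z_t-z_0,\qquad\eta=e^L\ell^{-1/2}\log(t/n_{\ell-1}).$$
Call the process *in position at $\ell$* if it is in $B_\ell$ and
$$U_{\ell-1}\le2\ell^{-3},\qquad|\xi|\le\delta/\sqrt A,\qquad|\eta|\le\delta.$$

**Lemma 7.** *Let $\ell$ be large and the process in position at $\ell$. Except with conditional probability $O_L(\ell^{-2})$, it comes into position at $\ell+3d$ without visiting a cell of index below $\ell$.*

*Proof.* Define $\theta_j$ by $\kappa(w_j+\theta_j)=\kappa(w_j)+e^{-L}\eta$. Then $\theta_j$ has the sign opposite to $\eta$, and $|\theta_j|\asymp e^{-L}|\eta|$.

Take $\delta$ so small that the perturbed cycle with data $(\xi,\theta)$ satisfies Lemma 5(c), and keeps properties (a) and (b) up to constant factors. We show, phase by phase, that $(Z_t,\log t)$ follows this cycle with error $o(1)$. We write $\ell$ for the index of the current phase, and $U=U_\ell$. The offsets $\theta_\ell$ are indexed periodically.

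Formula (7) has two consequences over bounded logarithmic time. First, $\ell^{-4}\le U\le2\ell^3$ forces $w(Z^{i(\ell)})=w_\ell+\theta_\ell+o(1)$. Second, a quiet block changes $\log U_k$, for $k=\ell-1,\ell$, by
$$h\sqrt\ell\,\big(|\kappa'(w)|\,\dot w+o(1)\big).\tag{8}$$
Here $w$ and $\dot w$ refer to coordinate $i(k)$ under the flow of the current cell.

*Approach.* The phase starts in $B_\ell$, with $U_{\ell-1}\le2\ell^{-3}$ and $U<\ell^{-3}$. As long as the blocks are quiet, $Z$ is an Euler approximation of the flow with error $o(1)$. By (8) and Lemma 5(b), $U_{\ell-1}$ decreases. By Lemma 5(a), $U$ first reaches $\ell^{-3}$ within $o(1)$ of the end of the deterministic phase. This takes $O_L(1/h)$ blocks. By Lemma 6(a), they are all quiet except with probability $O_L(\ell^{-3})$.

*Crossing.* Now $Z$ lies in a small neighbourhood of $z_\ell$, whose size depends on $L$. There $U_{\ell\pm1}\le\ell^{-3}$, by Lemma 5(a), (b) and the smallness of $\delta$. In this neighbourhood:

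- a quiet block in $B_\ell$ raises $\log U$ by an amount between $c_Lh\sqrt\ell$ and $C_2\alpha_\ell h\sqrt\ell$;
- a quiet block in $B_{\ell+1}$ lowers $\log U$ by at least $c_2h\sqrt\ell$;
- a busy block changes $\log U$ by $O(h\sqrt\ell)$.

The constants $c_2,C_2$ depend only on $d,s,\varepsilon$.

Let $N$ count the busy blocks. Stop with *success* when a block ends in $B_{\ell+1}$ with $U\le\ell^{-3}$. Stop with *failure* if $U>\ell^3$, if $N\ge\log^2\ell$, or if a block is neither quiet nor busy.

Before stopping we have $U\ge\ell^{-4}$, since in $B_\ell$ only busy blocks can lower $U$. Each run of quiet blocks moves $\log U$ monotonically, so it takes logarithmic time $O_L(\ell^{-1/2}\log\ell)$. The whole crossing takes logarithmic time $O_L(\ell^{-1/2}\log^3\ell)=o(1)$. In particular $Z$ moves by $o(1)$ and stays in the neighbourhood. By Lemma 6(b), the third kind of failure has probability $O_L(\ell^{-2})$.

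To bound the other two kinds, put
$$\lambda=1+\frac{c_1}{8C_1},\qquad\vartheta=\frac{c_1}{8C_2\alpha_\ell},\qquad c_*=\frac{c_1c_2}{48C_1C_2},$$
and at the ends of blocks let
$$\Phi=\lambda^N\,e^{\vartheta U/\sqrt\ell}\,\big(1+1_{B_\ell}(X)\big).$$
Set $\Phi=0$ after a block that is neither quiet nor busy. By Lemma 6(b), one block multiplies $\Phi$ in conditional expectation by at most
$$1+hU\Big(\frac{c_1}8+\frac{c_1}8-\frac{c_1}2+o(1)\Big)\quad\text{from }B_\ell,$$
$$1+\frac{hU}{\alpha_\ell}\Big(-\frac{c_1c_2}{8C_2}+3C_1c_*+o(1)\Big)\quad\text{from }B_{\ell+1}.$$
Both factors are at most 1. So the stopped process $\Phi$ is a nonnegative supermartingale, and it starts below 3. By the maximal inequality, the first two kinds of failure have probability $o(\ell^{-2})$. On success, the next phase starts as required.

*End of the cycle.* In Lemma 5(c) we have $\rho\le C\delta$. The new value of $|\xi|$ is therefore at most $C\delta/A+o(1)$. This is at most $\delta/\sqrt A$ if $A$ was chosen large.

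The lag $\log(t/n_{\ell-1})$ changes over the cycle by
$$\Delta+o(1)=\theta_1/\omega_1+O(\delta/\sqrt A)+o(1).$$
The term $\theta_1/\omega_1$ has modulus $\asymp|\eta|$ and the sign opposite to $\eta$. If $|\eta|\ge\delta/2$, it dominates for large $A$, so $|\eta|$ decreases. If $|\eta|<\delta/2$, the new value is at most $\delta/2+O_L(\ell^{-1/2})\le\delta$. Thus the process is in position again. □

It remains to reach such a position from an arbitrary starting point. Prescribe the following itinerary. After an initial stretch, the chain spends the times $n_{k-1}<t\le n_k$ in $B_k$, apart from a bounded number of sweeps through $G_k$. Each coordinate divides its time between its two intervals in proportion to their lengths. This is feasible, since $B_k$ can be reached in $O(k)$ sweeps for large $k$. Every finite part of the itinerary has positive probability.

The flow is a contraction, so along this itinerary $Z_t$ differs by $o(1)$ from the periodic orbit at time $\log t$. Take $t=\lceil e^un_{\ell-1}\rceil$, with $u>0$ small and fixed and $\ell\equiv1\pmod{3d}$ large. Then $|\xi|\le\delta/\sqrt A$ and $\eta=o(1)$. By Lemma 5(b), also $U_{\ell-1}\le2\ell^{-3}$. So the process is in position.

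For large $\ell$, the failure probabilities in Lemma 7 over all later cycles sum to less than 1. With positive probability the chain therefore passes through every later cell and never returns to $B=B_{\ell_0}$. This proves Theorem 2. □

## References

[1] C. Andrieu, A. Lee, S. Power, and A. Q. Wang. Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.*, 50, 2022.

[2] C. Andrieu and É. Moulines. On the ergodicity properties of some adaptive MCMC algorithms. *Ann. Appl. Probab.*, 16:1462–1505, 2006.

[3] Y. Atchadé and G. Fort. Limit theorems for some adaptive MCMC algorithms with subgeometric kernels. *Bernoulli*, 16, 2010.

[4] P. H. Baxendale. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.*, 15, 2005.

[5] M. Benaïm and C.-E. Gauthier. Self-repelling diffusions on a Riemannian manifold. *Probab. Theory Related Fields*, 169, 2017.

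[6] K. Burdzy and D. White. Markov processes with product-form stationary distribution. *Electron. Commun. Probab.*, 13, 2008.

[7] A. Chotard. Ergodicity of an adaptive MCMC sampler under a probability bound. arXiv:2602.06568, 2026.

[8] M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*, 28, 1975.

[9] M. Z. Guo, G. C. Papanicolaou, and S. R. S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. *Comm. Math. Phys.*, 118, 1988.

[10] H. Haario, E. Saksman, and J. Tamminen. An adaptive Metropolis algorithm. *Bernoulli*, 7:223–242, 2001.

[11] H. Haario, E. Saksman, and J. Tamminen. Componentwise adaptation for MCMC. Preprint, 2003. Published as: Componentwise adaptation for high dimensional MCMC. *Comput. Statist.*, 20, 2005. Our references are to the preprint.

[12] P. Laitinen and M. Vihola. An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903, 2024.

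[13] K. Łatuszyński, G. O. Roberts, and J. S. Rosenthal. Adaptive Gibbs samplers and related MCMC methods. *Ann. Appl. Probab.*, 23:66–98, 2013.

[14] G. O. Roberts and J. S. Rosenthal. Harris recurrence of Metropolis-within-Gibbs and trans-dimensional Markov chains. *Ann. Appl. Probab.*, 16, 2006.

[15] G. O. Roberts and J. S. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.*, 44, 2007.

[16] M. Röckner and F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.*, 185, 2001.

[17] E. Saksman and M. Vihola. On the ergodicity of the adaptive Metropolis algorithm on unbounded domains. *Ann. Appl. Probab.*, 20:2178–2203, 2010.
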